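# The Worst-Case Cost of the Simplicial Median

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplicial median of Liu (1990) is a point of $\mathbb R^d$ covered by the largest number of simplices spanned by $n$ data points. Exhaustive search finds it in roughly $n^{d^2}$ operations, and the planar record has stood at $O(n^4)$ since 2003. We prove that, under the Strong Exponential Time Hypothesis (SETH), the exponent $d^2$ is optimal in every fixed dimension $d\ge2$. The same reduction shows that accuracy $\varepsilon$ costs $\varepsilon^{-d+o(1)}$, and we match this exponent with a sampling algorithm. We then consider the deepest point *within* the data set, and the depth of a single point, for which the best known exponents are $d$ and $d-1$. We show that under SETH both exponents are $(1-o(1))d$ as $d\to\infty$. This establishes the conjectured complexity of simplicial depth to leading order in the exponent. All lower bounds apply to randomized algorithms and to integer data in general position.

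**Keywords:** simplicial median, data depth, fine-grained complexity, lower bounds, adaptivity

## 1 Introduction and Background

Simplicial depth measures how central a point is by counting the simplices, spanned by the data, that contain it. Its maximizer is an affine equivariant multivariate median (Liu, 1990), whose use has been limited by the cost of computing it. Baharav and Lai (2022) observed that locating a maximizer requires only the order of the depths and not their values. Their bandit algorithm finds the deepest data point quickly when the gaps between depths are large, but it falls back on exhaustive computation when they are small. This raises the question of whether adaptivity, perhaps combined with the geometry that ties nearby candidates together, can beat exhaustive computation on every input. Assuming SETH, we answer this at the level of exponents: exactly for Liu's median, and to leading order for the deepest data point.

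We review earlier work in the rest of this section. Section 2 fixes the setting and collects our results in Table 1. Section 3 presents the main lower bound, a matching algorithm, and the extension to the deepest data point. Section 4 discusses a geometric consequence and the limits of our results, and Section 5 concludes. Full proofs are in Appendix A.

### 1.1 Related Work on Data Depth

The depth of one point can be computed in $O(n\log n)$ time in the plane (Gil et al., 1992; Rousseeuw and Ruts, 1996), which is optimal (Aloupis et al., 2002). For $d\ge3$ it can be computed in $O(n^{d-1})$ time (Pilz et al., 2020). Afshani et al. (2015) conjectured that $\Omega(n^{d-1})$ time is necessary, by comparison with the problem of detecting affine degeneracies, and proved #P-completeness and W[1]-hardness when $d$ is part of the input. The classical reduction to degeneracy testing starts from $k$-SUM (Erickson, 1999). It cannot support an exponent much above $d/2$, because $k$-SUM is solvable in $\tilde O(n^{\lceil k/2\rceil})$ time.

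Maximizing over all of $\mathbb R^d$ is much more expensive. The data span $\Theta(n^d)$ hyperplanes, whose arrangement can have $\Theta(n^{d^2})$ cells. Aloupis et al. (2003) traverse the planar arrangement in $O(n^4)$ time. We know of no faster algorithm, and of no earlier result that excludes even a near-linear planar algorithm. The halfspace median, by contrast, can be found in $O(n\log n+n^{d-1})$ expected time (Chan, 2004). Approximate maximization of depth was studied by Aronov and Har-Peled (2008). Our approximation algorithm adapts the combination of cuttings and sampling that Matheny and Phillips (2021) used for halfspace discrepancy.

### 1.2 Related Work on Fine-Grained Complexity

Geometric lower bounds have traditionally rested on the 3SUM hypothesis, which Alman and Vassilevska Williams (2026) refuted. Fischer (2026) recovers many quadratic bounds from a hypothesis on arithmetic progressions. We use SETH (Impagliazzo and Paturi, 2001), which the refutation does not affect.

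Several of our tools are borrowed. Chinese remainder encodings were used for geometric hardness by Williams (2018) and Chen (2020), and we claim no novelty for the variant in Lemma 3. Saha et al. (2026), building on OpenAI's disproof of the unit distance conjecture, replaced such encodings by number fields with split primes. Theorem 3 uses their idea for products of higher degree, together with the simulation of path sums by linear algebra that goes back to Valiant (1979). Tracking depth across facets, as in Lemma 1, is standard (Aloupis et al., 2003; Pilz et al., 2020). Lemma 4 is a variant of results of Wendel (1962) and Wagner and Welzl (2001).

## 2 Problem Formulation

Let $\mathcal D$ be a set of $n$ points in $\mathbb R^d$, with $d$ fixed.

**Definition 1.** Let $\sigma(x)$ be the number of $(d+1)$-subsets of $\mathcal D$ whose closed convex hull contains $x$. The simplicial depth of $x$ is $D_n(x)=\sigma(x)/\binom n{d+1}$. A *simplicial median* maximizes $D_n$ over $\mathbb R^d$. An *$\varepsilon$-median* has depth within $\varepsilon$ of this maximum. An *in-sample median* maximizes $D_n$ over $\mathcal D$.

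The in-sample median is the object studied by Baharav and Lai (2022). Since $\max_x D_n(x)$ is bounded below by a positive constant (Bárány, 1982), an $\varepsilon$-median is also a $(1-O(\varepsilon))$-approximation.

We work on a word RAM. Data points are in general position and have integer coordinates of $O(\log n)$ bits. Algorithms may be randomized and may err with probability $1/3$. Implicit constants may depend on $d$ unless stated otherwise.

**Hypothesis (SETH).** For every $\gamma>0$ there is a $k$ such that no bounded-error randomized algorithm decides the satisfiability of $k$-CNF formulas on $N$ variables in time $O(2^{(1-\gamma)N})$.

### 2.1 Results and Contributions

| Task | Dimension | Upper bound | Lower bound under SETH |
|---|---|---|---|
| simplicial median | every $d\ge2$ | $n^{d^2+\gamma}$ (Theorem 2) | $n^{d^2-\gamma}$ (Theorem 1) |
| $\varepsilon$-median | every $d\ge2$ | $n+\varepsilon^{-d-\gamma}$ (Theorem 2) | $\varepsilon^{-d+\gamma}$ (Theorem 1) |
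| in-sample median | $d\ge d_0(\gamma)$ | $n^{d}$ (Pilz et al., 2020) | $n^{(1-\gamma)d}$ (Theorem 3) |
| depth of one point | $d\ge d_0(\gamma)$ | $n^{d-1}$ (Pilz et al., 2020) | $n^{(1-\gamma)d}$ (Theorem 3) |

*Table 1: Running times, with $\gamma>0$ an arbitrarily small constant.*

## 3 Proposed Reduction

**Theorem 1 (Main Result).** *Assume SETH, and fix $d\ge2$ and $\gamma>0$. No algorithm running in time $O(n^{d^2-\gamma})$ finds a simplicial median, finds an $n^{-d}$-median, or computes the maximum depth. In particular, no algorithm finds an $\varepsilon$-median in time $O(n+\varepsilon^{-d+\gamma})$.*

Thus the exponent of the planar algorithm of Aloupis et al. (2003) is optimal. The reduction encodes all $2^N$ assignments of a formula in the depth function of only $2^{N/d^2+o(N)}$ points. It starts from the following local description of depth.

**Lemma 1.** *Let $Q$ be a convex set that does not meet the convex hull of any $d-1$ data points. Let $\mathcal F$ be the family of $d$-subsets of $\mathcal D$ whose convex hulls meet $Q$, and orient the hyperplane of each $F\in\mathcal F$. Let $w_F$ be the number of data points strictly below it minus the number strictly above. Let $\chi_F(x)$ be $1$, $0$ or $-1$ according as $x$ is below, on or above it. Then on $Q$,*
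$$\sigma(x)=\mathrm{const}+\frac12\sum_{F\in\mathcal F}w_F\chi_F(x)+\frac{n-d}2\,\#\{F\in\mathcal F:\chi_F(x)=0\}.\tag{1}$$

We think of each $F$ as a wall of weight $w_F$. Choosing one point from each of $d$ distant clusters of size $b$ gives $b^d$ nearly parallel walls, which can be placed along an arithmetic progression. Such progressions can test clauses.

The difficulty is that the weights are not free. A point of rank $u$ in its cluster contributes $2u$ plus a constant to every wall through it. Summed over the walls, this drift changes the depth by order $b^{d+1}$, far more than the reward for satisfying a clause. We cancel it exactly by spreading each cluster over logarithmically many clusters, whose ranks follow a monotone lattice path on a sphere.

**Lemma 2.** *For every $b\ge2$ there are $J=O(\log b)$ and nondecreasing functions $c_1,\dots,c_{2J}:\{0,\dots,b\}\to\mathbb Z$, computable in time $\tilde O(b)$, with increments at most $8$ and $|c_j|=O(Jb)$, such that*
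$$\sum_j c_j(t)=8Jt\qquad\text{and}\qquad\sum_j c_j(t)^2\ \text{ does not depend on }t.$$

Finally, a symmetric cloud concentrated near the coordinate hyperplanes forces the global maximum into the small cube where the walls are under our control. The proofs are in Appendices A.1 and A.2.

### 3.1 A Matching Algorithm

Algorithm 1 maximizes a weighted sum of indicators of *regions*, meaning sets defined by $O(1)$ linear equations and inequalities. A region *crosses* a convex set if one of its defining hyperplanes meets the set without containing it. The parameter $r$ is a large constant, and $h$ and $m_j$ are specified in Appendix A.3.

**Algorithm 1** $\texttt{Search}(\text{list }\mathcal L,\text{ cell }C,\text{ score }c,\text{ level }j)$

1. If $j=h$, record a point of $C$ with score $c$, provided $C\neq\emptyset$, and return.
2. In approximate mode only, replace $\mathcal L$ by $m_j$ independent uniform draws from it, with equal weights and unchanged total weight.
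3. Cover $\mathbb R^d$ by $O(r^d)$ relatively open, possibly unbounded simplices, each crossed by at most $|\mathcal L|/r$ regions.
4. For each such simplex $S$, let $\mathcal L_S$ list the regions crossing $S$, and let $c_S$ be the total weight of the other regions that contain $S$. Call $\texttt{Search}(\mathcal L_S,C\cap S,c+c_S,j+1)$.

We start with $C=\mathbb R^d$ and $c=j=0$, and output the recorded point of highest score. In approximate mode, candidates in one cell share their samples, and deeper levels estimate only the differences between them.

**Theorem 2.** *Fix $d\ge2$ and $\gamma>0$. Algorithm 1 finds a simplicial median in time $O(n^{d^2+\gamma})$. In approximate mode it finds an $\varepsilon$-median with probability at least $1-\delta$ in time $O(n+\varepsilon^{-d-\gamma}\log(2/\delta))$.*

### 3.2 Extension to the In-Sample Median

With only $n$ candidates, assignments can no longer be encoded as locations. We encode them as walls instead.

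**Theorem 3.** *Assume SETH. For every $\gamma\in(0,1)$ there is a $d_0$ such that, for each fixed $d\ge d_0$, neither an in-sample median nor the simplicial depth of a given point can be computed in time $O(n^{(1-\gamma)d})$. This holds even if all but two data points are vertices of the convex hull.*

The difference between the depths of the two interior points counts the walls passing above them minus those passing below. The height of a wall is a sum over paths, which evaluates all clauses at once in a number field. Deciding the order of just two depths is therefore already hard. The proof is in Appendix A.4.

## 4 Discussion

### 4.1 Depth Regions Can Be Highly Disconnected

The construction also has an unconditional consequence, which contrasts with the convexity of halfspace depth regions.

**Corollary 1.1.** *For each $d\ge2$ there are arbitrarily large data sets in general position for which some region $\{x:D_n(x)\ge\alpha\}$ has $n^{d^2-o(1)}$ connected components.*

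### 4.2 What Remains Open

Theorem 3 is asymptotic in $d$. It does not give the exact conjectured exponents $d-1$ and $d$ in any fixed dimension, and it says nothing about the planar in-sample median. It does exclude running times such as $n^{d/2+O(1)}$ or $n^{0.99d+O(1)}$. Our hard instances also have very small gaps, so they are consistent with the instance-dependent guarantees of Baharav and Lai (2022).

## 5 Concluding Remarks

Under SETH, the simplicial median has exponent exactly $d^2$ in the sample size and exactly $d$ in the inverse accuracy. Restricting the search to the data lowers the first exponent to $(1-o(1))d$ and no further. Larger savings from adaptivity must therefore rely on properties of the instance, such as its gaps.

## Appendix A. Proofs

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For $F\in\mathcal F$, the convex set $Q\cap\operatorname{aff}F$ meets $\operatorname{conv}F$ and avoids its relative boundary. Hence it lies inside $\operatorname{conv}F$.

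Let $S$ be a data simplex containing a point $y\in Q$, and let $x\in Q$. Call a facet of $S$ *violated* if it belongs to $\mathcal F$ and its hyperplane strictly separates $x$ from the opposite vertex. If $x\in S$, no facet is violated.

If $x\notin S$, the last point of $S$ on the segment from $y$ to $x$ lies in exactly one facet, and that facet is violated. Conversely, the segment meets the hyperplane of any violated facet at a point of that facet and then leaves $S$. So exactly one facet is violated.

Simplices that miss $Q$ have no facet in $\mathcal F$. Therefore $\sigma(x)$ is the number of simplices meeting $Q$, minus the number of pairs $(F,p)\in\mathcal F\times\mathcal D$ for which $\operatorname{aff}F$ strictly separates $x$ from $p$. A given $F$ is in $(n-d-w_F\chi_F(x))/2$ such pairs if $\chi_F(x)\ne0$, and in none otherwise. This gives (1). ∎

**Proof of Lemma 2.** Let $\ell$ be the least positive integer with $2^\ell\ge4(\ell+3)b$. Put $J=\ell+3$ and $R_\ell(t)=16J(b^2-t^2)$. For $i=\ell,\ell-1,\dots,2$, define
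$$v_i(t)=\Big\lfloor\sqrt{4^i+R_i(t)}\Big\rfloor,\qquad R_{i-1}(t)=4^i+R_i(t)-v_i(t)^2 .$$
We claim that for $i\ge2$,
$$0\le R_i\le3\cdot4^i\qquad\text{and}\qquad|R_i(t+1)-R_i(t)|\le8\cdot2^i .$$
For $i=\ell$ this follows from $2^\ell\ge4Jb$. If it holds for $i$, then $0\le R_{i-1}\le2v_i\le8\cdot2^{i-1}$. This proves the claim for $i-1\ge2$, and also shows $0\le R_1\le16$.

The square root has derivative at most $2^{-i-1}$ on $[4^i,\infty)$, so consecutive values of $v_i$ differ by at most $4$. Write each $R_1(t)$ as a sum of four squares of integers in $[0,4]$. Together with the $v_i$, this gives $J$ integer functions $v$, with steps of absolute value at most $4$, such that
$$\sum_v v(t)^2=16J(b^2-t^2)+\sum_{i=2}^{\ell}4^i.$$
The $2J$ functions $4t\pm v(t)$ have all the required properties. ∎

### A.2 Proof of Theorem 1

Fix $k$, and let $\Phi$ be a $k$-CNF formula on $N$ variables, with $N$ large. "With high probability" means with probability $1-o(1)$.

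#### Step 1: From clauses to progressions

**Lemma 3.** *In polynomial time we can compute integers $G$, $b_0=2^{N/d^2+o(N)}$ and $U\le b_0^d$, a decoding of points of $\mathbb Z^d$ into assignments, and $N^{O(1)}$ triples $(a,r,q)$. Here $a\in\mathbb Z^d\setminus\{0\}$, $0\le r<q$, and all entries are integers of size $N^{O(1)}$. Say that $\xi\in\mathbb R^d$* hits *a triple if $\langle a,\xi\rangle$ is within $1/3$ of its progression $\{r+qt:t=0,\dots,b_0^d-1\}$. Then:*

*(a) If $\Phi$ is satisfiable, some $X\in\{0,\dots,U-1\}^d$ hits $G$ triples.*

*(b) If $\xi$ hits at least $G$ triples, its nearest integer point decodes to a satisfying assignment.*

**Proof.** Split the variables evenly into $d$ parts. Split each part into as few blocks as possible of size at most $\ell=\lceil2\log_2N\rceil$. Give the blocks distinct primes $p_B\in[2^\ell,2^{\ell+1}]$. A point $X$ assigns to a block $B$ of part $i$ the last $|B|$ bits of $X_i\bmod p_B$.

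Let $U=2^{N/d+o(N)}$ be the largest product of the primes of one part, and let $b_0=\lceil(dU)^{1/d}\rceil$. By the Chinese remainder theorem, every assignment arises from a point of $\{0,\dots,U-1\}^d$.

For a clause, let $q_i$ be the product of the primes of the blocks of part $i$ that it touches. Put $q=\prod_iq_i$ and $a_i=q/q_i$. The residue $r$ of $\langle a,X\rangle$ modulo $q$ determines each $X_i\bmod q_i$, and hence the truth value of the clause. The *group* of the clause consists of the triples $(a,r,q)$ for which it is true. Let $A\ge1$ be an integer bounding all the norms $\|a\|_1$, and add the $d$ singleton groups $\{(Ae_i,0,A)\}$. Let $G$ be the number of groups.

Part (a) follows from $0\le\langle a,X\rangle<qb_0^d$. For (b), a point hits at most one triple per group, so $\xi$ hits one in every group. The singleton groups give an integer point $X$ with $\|\xi-X\|_\infty\le1/(3A)$. For each clause, the integer $\langle a,X\rangle$ is then within $2/3$ of a progression of its group, and so belongs to it. ∎

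#### Step 2: From progressions to bundles

A *bundle* consists of a normal $a$, an even integer *bias* $\rho$, and $d$ nonempty lists of *offsets* $s_i(1)\le\dots\le s_i(m_i)$. Each $u\in\prod_i[m_i]$ defines a wall, with position and weight
$$s(u)=\sum_is_i(u_i),\qquad w(u)=\rho+\sum_i(2u_i-1).\tag{2}$$

Put $\mu=2^{\lceil\sqrt N\rceil}$ and $b=\mu b_0$. Take the functions $c_j$ of Lemma 2, and put $W=d(1+\max_{j,t}|c_j(t)|)$. Then $b\le W=O(Jb)$.

Fix a triple $(a,r,q)$ and a sign $\zeta\in\{\pm1\}$. Let $S_i(1)\le\dots\le S_i(b)$ list the numbers $qb_0^{i-1}t$, for $0\le t<b_0$, each $\mu$ times. Add $r+\zeta/4$ to all entries of $S_1$. For every $(j_1,\dots,j_d)\in[2J]^d$ create a bundle with normal $a$ and bias
$$\rho=2\zeta W+2\sum_ic_{j_i}(0).$$
Its $i$th list contains $c_{j_i}(t)-c_{j_i}(t-1)$ copies of $S_i(t)$, for $t=1,\dots,b$ in order. Discard bundles with an empty list, as they have no walls.

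Writing $y_i=c_{j_i}(0)+u_i$, we have $w(u)=2\zeta W+\sum_i(2y_i-1)$, which has sign $\zeta$. Over the copies of $S_i(t)$, the terms $2y_i-1$ sum to $c_{j_i}(t)^2-c_{j_i}(t-1)^2$. By Lemma 2, this sums to zero over $j_i$, while the numbers of copies sum to $8J$. Hence the walls arising from any fixed $(t_1,\dots,t_d)\in[b]^d$ have total weight $2\zeta W(8J)^d$.

Put $\Gamma=2W(8J\mu)^d$. Uniqueness of base-$b_0$ expansions gives the following.

> **(P)** The walls of a triple sit at the positions $\tau\pm1/4$, with $\tau$ in its progression. Those at $\tau+1/4$ have positive weights summing to $\Gamma$. Those at $\tau-1/4$ have negative weights summing to $-\Gamma$.

There are $K=N^{O(1)}$ bundles. Their list lengths and absolute biases total at most $L=K(8db+4W)$.

#### Step 3: Placing the points

Let $C_0$ be a large integer depending only on $d$. Choose $M\in\{C_0KL,\,C_0KL+1\}$ so that $M$ plus the total list length is even.

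Call a rational number *short* if its numerator and denominator are $M^{O(1)}$. A fixed rational expression in short numbers is short, so it is either zero or at least $M^{-O(1)}$ in absolute value. Below, each $O(1)$ in an exponent is an a priori bound that depends only on $d$. None depends on the parameter $\theta$, a negative integer power of $M$ that we fix last.

Random numbers are drawn uniformly from $\mathbb G=\{j/g:j\in\mathbb Z,\ |j|\le g\}$, where $g=M^{10d}$. By the Schwartz–Zippel lemma, any $O(M^{2d})$ nonzero polynomials of bounded degree in these numbers are all nonzero with high probability.

Each data point $p$ has the form
$$p=v_p+\theta o_p+O(\theta^2),$$
with a short *site* $v_p$ and a displacement $o_p$ of norm $M^{O(1)}$. Several points may share a site. There are three kinds of points.

*Background points.* Independently $M$ times, draw a label $i\in[d]$ and a vector $y\in\mathbb G^d$. The site is $v=y-y_ie_i$, which lies in $H_i=e_i^\perp$. The point is exactly $v+\theta y_ie_i$.

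With high probability any $d-1$ of these sites are linearly independent. A *background wall* is a set $F$ of $d$ points with a common label $i$ whose sites have the origin in their convex hull. The convex coefficients $\lambda_p$ of the origin are then unique and positive. Define the position of $F$ to be $t_F=\sum_{p\in F}\lambda_p\langle e_i,o_p\rangle\in[-1,1]$.

Given the sites, distinct walls have distinct linear forms $t_F$ in the displacements. So with high probability their positions differ by at least $4\kappa$, for a fixed short $\kappa\in(0,1]$. Put $\nu=\kappa/U$, and define
$$Q=[-4\theta,4\theta]^d,\qquad x(\xi)=\theta(z+\nu\xi),$$
where $z\in[-3,3]^d$ is chosen in Step 4. Then $x([0,U]^d)\subseteq Q$, and $x(\xi)\in Q$ implies $\|\xi\|_\infty\le7/\nu$.

*Bundle points.* Replace the normal $a$ of each bundle $\beta$ by a short $a'$ with $\|a'-a\|_1\le\nu/700$. Do this independently of the background, and so that the hyperplanes $H_\beta=a'^\perp$ and $H_1,\dots,H_d$ are all distinct. On $Q$ this changes $\langle a,\xi\rangle$ by at most $1/100$.

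Replace each offset by $s_i'(j)=s_i(j)+jM^{-i}/(100d)$. The lists become strictly increasing. The wall positions $s'(u)$ of one bundle become distinct, and each moves by at most $1/100$.

Choose sites $v_1,\dots,v_{d-1}\in H_\beta$ with random coefficients in a short basis, and put $v_d=-\sum_{i<d}v_i$. Entry $j$ of list $i$ becomes a point with site $v_i$ and displacement
$$z+\nu d\,s_i'(j)\,a'/\|a'\|^2 .$$
The wall $u$ of the bundle is identified with the corresponding set of $d$ points.

*Ballast points.* For each bundle choose a short $h\in H_\beta$ lying on none of the other $K+d-1$ hyperplanes. Take four small boxes with short corners, one on each side of $H_\beta$ near $h$, and one on each side near $-h$. Take them so close to $\pm h$ that each lies on the same side as $\pm h$ of every other hyperplane. Choose a random site in each box.

Now place one point at each of the two sites on a given side of $H_\beta$. This changes the count "below minus above" for $H_\beta$ by $2$, in a direction of our choice. It leaves that count unchanged for every other hyperplane.

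Before deciding how much ballast to use, we record a genericity property. A *class* consists of the sites of one label or of one bundle. Ballast sites belong to no class.

> **(G)** With high probability, any $d-1$ distinct sites are linearly independent, and so are any $d$ distinct sites that do not all belong to one class. No site outside a class lies on that class's hyperplane.

To see this, note that as functions of the random parameters, the sites in question range freely over their hyperplanes, or over $\mathbb R^d$ for ballast. This includes any $d-1$ sites of one bundle. So it suffices to exhibit one independent choice. Choose the sites one at a time. The span of at most $d-2$ vectors contains no hyperplane, so the first $d-1$ choices are possible. If there is a $d$th site, order the sites so that it is either ballast or in a different class from the first. In the latter case choose the first site outside the hyperplane of the last. Then the last choice is possible too. The final assertion holds because the hyperplanes are distinct.

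We now add ballast pairs until, for each bundle $\beta$, the count "below minus above" for $H_\beta$, over the sites of all points outside $\beta$, equals $\rho+\sum_im_i$. The initial count has the right parity, by the choice of $M$ and because $\rho$ is even. By symmetry and Hoeffding's inequality, the background contributes $O(\sqrt{M\log M})\le L$ to each count with high probability. So $2L$ ballast points per bundle suffice.

Hence at most $3KL\le3M/C_0$ points are not background, and
$$n=\Theta(K^2W)=2^{N/d^2+o(N)}.$$

Finally, round every non-background point to the grid $(\theta^2/g)\mathbb Z^d$ and add an independent random vector from $\theta^2\mathbb G^d$. With high probability the data are in general position. After scaling, they have integer coordinates of $O(\log n)$ bits.

#### Step 4: The depth inside $Q$

Consider at most $d$ data points. If the convex hull of their sites misses the origin, it does so by at least $M^{-O(1)}$. For small $\theta$, the convex hull of the points then misses $Q$. By (G), Lemma 1 applies to $Q$, and every member of $\mathcal F$ is a background wall or a bundle wall.

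Let $F$ be a wall. Let $H$ be the hyperplane of its class, with normal $a'$, where $a'=e_i$ for label $i$. Let $\pi$ be the orthogonal projection onto $H$. The sites of $F$ form a simplex in $H$ with the origin in its relative interior. Write $\lambda_p(\cdot)$ for their barycentric coordinates.

By Cramer's rule, the barycentric coordinates with respect to the points $\pi p$ differ from these by at most $\theta M^{O(1)}$, at all arguments of norm $M^{O(1)}$. Thus $\operatorname{aff}F$ is a graph $\{x:\langle a',x\rangle=\phi_F(\pi x)\}$, where for such arguments
$$\phi_F(\pi x)=\theta\sum_{p\in F}\lambda_p(\pi x)\langle a',o_p\rangle\pm\theta^2M^{O(1)}.\tag{3}$$
Moreover $Q\cap\operatorname{aff}F\subseteq\operatorname{conv}F$. A wall that misses $Q$ therefore has a constant nonzero sign on $Q$, and we may sum over all walls in (1).

*Weights.* For small $\theta$, a point outside the class of $F$ is on the side of $F$ given by the side of $H$ containing its site. By (3), the side of a point $p'\notin F$ in the same class is the sign of
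$$\langle a',o_{p'}\rangle-\sum_{p\in F}\lambda_p(v_{p'})\langle a',o_p\rangle .$$
For a bundle this is $\nu d$ times a difference of two offsets in one list. The bundle's own points therefore contribute $\sum_i(2u_i-1-m_i)$ to $w_F$, and the choice of ballast gives $w_F=w(u)$ as in (2).

For a background wall the displayed quantity is short, and nonzero with high probability. So its weight does not depend on $z$ or $\theta$. All these weights can be computed in time $O(n^{d+1})$.

*Choice of $z$.* Put $\psi_i(t)=\frac12\sum_Fw_F\operatorname{sgn}(t_F-t)$, summing over background walls of label $i$. Choose $z_i$ to maximize $\psi_i$ among $\pm3$ and the midpoints between consecutive positions. At a jump, $\psi_i$ equals the average of its two neighboring values, so $z_i$ is a global maximizer.

*Positions.* On $Q$ we may replace $\lambda_p(\pi x)$ by $\lambda_p(0)$ in (3). Up to an error $\theta M^{O(1)}$, a background wall thus has equation $x_i/\theta=t_F$, and a bundle wall has equation $\langle a',\xi\rangle=s'(u)$. For small $\theta$ we obtain three facts.

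* Within $Q$, the walls of one class are disjoint and ordered by position. So each point of $Q$ is on at most $K+d$ walls.
* The walls of label $i$ contribute at most $\psi_i(z_i)$ to $\frac12\sum w_F\chi_F$. Equality holds on $x([0,U]^d)$, because there $|x_i/\theta-z_i|\le\kappa$.
* For a bundle wall, $\chi_F(x(\xi))=\operatorname{sgn}(s(u)-\langle a,\xi\rangle)$ whenever $|s(u)-\langle a,\xi\rangle|>1/12$.

By (P), the walls at $\tau\pm1/4$ together contribute at most $\Gamma$ to $\frac12\sum w_F\chi_F$. They contribute exactly $\Gamma$ if $\langle a,\xi\rangle=\tau$, and exactly zero if $|\langle a,\xi\rangle-\tau|>1/3$. Let $\operatorname{hit}(\xi)$ be the number of triples that $\xi$ hits. Then there is a constant $\sigma^*$ such that
$$\sigma(x(X))=\sigma^*+\Gamma\operatorname{hit}(X)\qquad\text{for }X\in\{0,\dots,U-1\}^d,\tag{4}$$
$$\sigma(x(\xi))\le\sigma^*+\Gamma\operatorname{hit}(\xi)+(K+d)n\qquad\text{for }x(\xi)\in Q.\tag{5}$$
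Since $\mu$ exceeds every polynomial in $N$, we also have
$$\Gamma>(K+d+1)n.\tag{6}$$

#### Step 5: The depth outside $Q$

**Lemma 4.** *There is a $c_d>0$ such that, with high probability, $D_n(x)\le D_n(0)-c_d$ for all $x\notin Q$.*

**Proof.** Let $Y_0,\dots,Y_d$ be independent background points, and put $D(x)=\mathbb P(x\in\operatorname{conv}(Y_0,\dots,Y_d))$. Fix $x$ and condition on the labels. Changing the signs of the $Y_j$ preserves their joint law.

With probability $1-O(1/g)$, all $2^{d+1}$ simplices $\operatorname{conv}(\pm Y_0,\dots,\pm Y_d)$ are nondegenerate and none has $x$ on its boundary. They are the images of the facets of the cross-polytope in $\mathbb R^{d+1}$ under the map $e_j\mapsto Y_j$. The preimage of $x$ is a line, which meets facets only transversally and in their relative interiors. So at most two of the simplices contain $x$, and exactly two do if $x=0$. If $|x_i|>\theta$ and all labels equal $i$, none does. Hence
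$$D(0)\ge2^{-d}-O(1/g),\qquad D(x)\le2^{-d}(1-d^{-d-1})+O(1/g)\quad\text{for }x\notin Q.$$

The depth with respect to the background alone is an average of empirical means of $\lfloor M/(d+1)\rfloor$ independent simplices (Hoeffding, 1963). The sets $\{\text{simplices containing }x\}$ form a semialgebraic family of bounded complexity, and so have bounded VC dimension. That depth is therefore uniformly within $o(1)$ of $D$ with high probability, at a rate independent of the distribution (Vapnik and Chervonenkis, 1971).

The other points change the depth by at most $3(d+1)/C_0$. Taking $C_0$ large proves the lemma. ∎

#### Step 6: Completing the proof

Suppose $\Phi$ is satisfiable. Lemma 3(a) and (4) give $\max\sigma\ge\sigma^*+\Gamma G$. Any $n^{-d}$-median $x(\xi)$ lies in $Q$ by Lemma 4, and it has $\sigma(x(\xi))\ge\max\sigma-n$. By (5) and (6), $\operatorname{hit}(\xi)\ge G$. By Lemma 3(b), rounding $\xi$ yields a satisfying assignment. So we decide $\Phi$ by decoding the output and testing it.

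If only the maximum depth is returned, compute $\sigma^*$ from (4) at $X=0$, in time $O(n^{d+1})$. By the same inequalities, $\Phi$ is satisfiable exactly when $\max\sigma\ge\sigma^*+\Gamma G$.

The reduction takes time $O(n^{d+1})$, and $d+1\le d^2-1$. For $\gamma\le1$, an $O(n^{d^2-\gamma})$ algorithm would thus solve $k$-SAT in time $2^{(1-\gamma/d^2)N+o(N)}$ for every $k$. This contradicts SETH. ∎

**Proof of Corollary 1.1.** Use the formula with no clauses and $A=1$, so that $G=d$. By (4), the region $\{\sigma\ge\sigma^*+d\Gamma\}$ contains the $U^d=n^{d^2-o(1)}$ points $x(X)$. By Lemma 4 and (5) at the origin, it lies inside $Q$. By (5) and (6), it lies in the union of the disjoint closed cubes $x(X+[-1/3,1/3]^d)$, $X\in\mathbb Z^d$. ∎

### A.3 Proof of Theorem 2

By the cutting lemma (Chazelle, 1993), for any $m$ hyperplanes and constant $r$ one can cover $\mathbb R^d$ in time $O(m)$ by $O(r^d)$ relatively open simplices, each crossed by at most $m/r$ of the hyperplanes. This implements line 3. Level $j$ therefore has at most $(C_1r^d)^j$ calls, where $C_1$ depends only on $d$. A region that does not cross $S$ has constant indicator on $S$. Line 1 is a fixed-dimensional linear program with $O(h)$ constraints.

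*Exact mode.* We first write $\sigma$ using only $O(n^d)$ regions. Choose a direction $v$ parallel to no hyperplane spanned by the data. Call a proper face $F$ of a data simplex $T$ *upper* if the barycentric coordinate of some vertex outside $F$ decreases along $v$. Call it *lower* if some such coordinate increases.

Suppose the line $x+\mathbb Rv$ meets $T$. Its last point in $T$ is its only point in the relative interior $F^\circ$ of an upper face. The same holds for its first point and the lower faces. Hence for every $x$,
$$\mathbf 1\{x\in T\}=\sum_{F\text{ upper}}\mathbf 1\{x\in F^\circ-[0,\infty)v\}-\sum_{F\text{ lower}}\mathbf 1\{x\in F^\circ-(0,\infty)v\}.$$
Summing over $T$ and collecting terms takes time $O(n^{d+1})$ and leaves $m=O(n^d)$ weighted regions.

With $h=\lfloor\log_rm\rfloor+1$, all lists at level $h$ are empty, so the scores are exact. The running time is $O(m^{d+\log_rC_1}\log m)$. This is $O(n^{d^2+\gamma})$ for large $r$.

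*Approximate mode.* Start from the implicit list of all data simplices, with equal weights summing to one. Put
$$h=\lceil\log_r(8/\varepsilon)\rceil,\qquad m_j=\big\lceil C_2(hr^{-j}/\varepsilon)^2\log(2/(\varepsilon\delta))\big\rceil .$$
A list at level $j$ has total weight at most $r^{-j}$. For large $C_2$, apply the VC inequality and a union bound over all calls. With probability at least $1-\delta$, every resampling changes its weighted sum by at most $\varepsilon/(4h)$, uniformly over $\mathbb R^d$.

Each final score is then within $\varepsilon/4+\varepsilon/8$ of $D_n$ throughout its cell. The cells cover $\mathbb R^d$, so the output is an $\varepsilon$-median. As $d\ge2$, the work $\sum_{j\le h}(C_1r^d)^j(m_j+h)$ is $O(\varepsilon^{-d-\gamma}\log(2/\delta))$ for large $r$. ∎

### A.4 Proof of Theorem 3

For a totally real field of degree $m$ with embeddings $\iota$, write $\|x\|^2=\frac1m\sum_\iota\iota(x)^2$.

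**Lemma 5.** *There is an absolute constant $\Delta$ with the following property. Given powers of two $m$ and $P\ge2$, we can construct in time $P^{O(m)}$ the ring of integers $\mathcal O$ of a totally real field of degree $m$, a ring isomorphism $\mathcal O/P\mathcal O\cong(\mathbb Z/P)^m$, and, for each $\mathbf x\in\{0,1\}^m$, a* label *$\varphi(\mathbf x)\in\mathcal O$ with residue $\mathbf x$ and $\|\varphi(\mathbf x)\|\le P\Delta$.*

**Proof.** We use a standard consequence of the Golod–Shafarevich theorem (see Hajir and Maire, 2001). Some real quadratic field has an infinite unramified Galois pro-2 extension that is totally real and in which $2$ splits completely. One may take $\mathbb Q(\sqrt{q_1\cdots q_{20}})$, with distinct primes $q_i\equiv1\pmod 8$.

Let $\Delta$ be the root discriminant of this quadratic field. Call a field *good* if it is totally real, $2$ splits completely in it, and its root discriminant is at most $\Delta$. Then there is an infinite chain of good fields starting at $\mathbb Q$, each quadratic over the previous one.

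In a good field of degree $m$, the dual lattice of $\mathcal O\subset\mathbb R^m$ is the inverse different. Its nonzero elements have absolute field norm at least $\Delta^{-m}$, and hence Euclidean length at least $\sqrt m/\Delta$. By Banaszczyk (1993), the last successive minimum and the covering radius of a lattice are each at most $m$ divided by the minimum of its dual. Both are therefore at most $\Delta$ in the norm $\|\cdot\|$. This proves that the labels exist. Complete splitting gives the isomorphism.

For the construction, we first note that the $x\in\mathcal O$ with $\frac1m\sum_\iota|\iota(x)|\le B$ can be listed in time $(B+2)^{O(m)}$. There are that many possibilities for the vector $\frac14(\lfloor4\iota(x)\rfloor)_\iota$. Nonzero elements of $\mathcal O$ have $\|\cdot\|\ge1$, so $x$ is the closest lattice point to this vector, by a constant margin. Closest lattice points can be found in time $2^{O(m)}$ (Micciancio and Voulgaris, 2013).

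If $\mathbb K'/\mathbb K$ is a quadratic extension of good fields, some algebraic integer $x\in\mathbb K'\setminus\mathbb K$ has $\|x\|\le\Delta$. Let $\bar x$ be its conjugate over $\mathbb K$. Then $\mathbb K'=\mathbb K(\sqrt y)$ for $y=(x-\bar x)^2$, and $y$ appears in the list for $\mathbb K$ with $B=4\Delta^2$.

For each nonsquare candidate $y$, the order $\mathcal O_{\mathbb K}[\sqrt y]$ has discriminant $2^{O([\mathbb K:\mathbb Q])}$, which we factor by trial division. The maximal order can then be computed in polynomial time (Buchmann and Lenstra, 1994). We store it with a reduced basis and test whether the field is good. Exploring all chains up to degree $m$ takes time $2^{O(1+2+4+\dots+m)}=2^{O(m)}$. The idempotents modulo $P$ and the labels are then found by enumeration. ∎

**Proof of Theorem 3.** By SETH and the sparsification lemma (Impagliazzo et al., 2001; Calabro et al., 2006), there are $k$ and $c$ such that $k$-CNF formulas in which each variable occurs at most $c$ times cannot be decided in time $O(2^{(1-\gamma/2)N})$. Let $\Phi$ be such a formula, and put $\ell=d-2\ge k$.

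*Step 1: Clauses as paths.* Split the variables evenly into blocks $1,\dots,\ell$. Give each clause exactly $k$ blocks: take those it touches, and pad with blocks among the $k-1$ that cyclically follow the first of them. Each block is given to at most $kc\lceil N/\ell\rceil$ clauses.

Let $m$ be the least power of two with $m\ge k^2c\lceil N/\ell\rceil$. Color the clauses greedily with $m$ colors, so that clauses of one color have disjoint sets of blocks. A clause with blocks $i_1<\dots<i_k$ defines the path $i_1\to\dots\to i_k\to\ell+1$.

An assignment to block $i$ determines vectors $\mathbf x_{ij}\in\{0,1\}^m$ for $i<j\le\ell+1$. The coordinate of a color is $1$ if some clause of that color uses the edge $i\to j$ and has no true literal in block $i$. Apply Lemma 5, with $P$ the least power of two exceeding $\ell$. Put $X_{ij}=\varphi(\mathbf x_{ij})$, and for $s\le\ell$ put
$$E_s=\sum_{i_1<\dots<i_s\le\ell}X_{i_1i_2}\cdots X_{i_{s-1}i_s}X_{i_s,\ell+1}.$$
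The paths of one color are disjoint except at their common endpoint. So each coordinate of $E_k$ modulo $P$ counts the violated clauses of one color, a number less than $P$. Thus an assignment satisfies $\Phi$ exactly when $E_k\in P\mathcal O$.

*Step 2: The path sums take few values.* Let $V$ be the set of sums of at most $\ell^k$ products of at most $k$ labels. It contains $E_1,\dots,E_k$.

The function $|x|_*=\frac1m\sum_\iota|\iota(x)|^{1/k}$ is subadditive. By the AM–GM inequality it is at most $P\Delta$ on each product, and so at most $Y=\ell^kP\Delta$ on $V$. Distinct algebraic integers differ by at least $1$ in some embedding. Hence $x\in V$ is determined by the vector $(\lfloor\iota(x)\rfloor)_\iota$, which satisfies $\sum_\iota|\lfloor\iota(x)\rfloor|^{1/k}\le m(Y+1)$. It follows that
$$|V|\le\Big(e\sum_{j\in\mathbb Z}e^{-|j|^{1/k}/(Y+1)}\Big)^m=\ell^{O_k(m)},$$
where the implicit constant does not depend on $d$. We compute $V$ in time $\ell^{O_k(m)}$ by adding one product at a time and removing duplicates.

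Now regard the field as a subfield of $\mathbb R$ through one embedding. For distinct $x,y\in V$, the field norm of $x-y$ has absolute value at least $1$. Applying AM–GM to the other embeddings gives $|x-y|\ge(2Y+1)^{-km}$. Choose a power of two $\Lambda=2^{\Theta(N)}$ such that distinct elements of $V$ differ by at least $1/\Lambda$, and all elements of $V$ and all $E_s$ have absolute value at most $\Lambda$.

Put $\eta=\Lambda^{-3}$ and $\omega=\eta^k/(2\Lambda)$. Define
$$\alpha_j=1+\eta\sum_{i<j}\alpha_iX_{ij}\quad(j\le\ell+1),\qquad\text{so that}\qquad\alpha:=\alpha_{\ell+1}=1+\sum_{s=1}^{\ell}\eta^sE_s .$$
We try every *guess* $(v_1,\dots,v_k)\in V^k$ with $v_k\in P\mathcal O$, and put $T=1+\sum_{s\le k}\eta^sv_s$. An assignment *matches* the guess if $E_s=v_s$ for all $s\le k$. Then $\Phi$ is satisfiable exactly when some guess has a match.

For a match, $|\alpha-T|\le2\Lambda\eta^{k+1}\le\omega/2$. Otherwise, let $s\le k$ be the first index with $E_s\ne v_s$. Then $|\alpha-T|\ge\eta^s(1/\Lambda-4/\Lambda^2)\ge3\omega/2$.

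Round $T$ and the labels to dyadic rationals of $O(N)$ bits, so that $\alpha-T$ changes by less than $\omega/2$. Now matches have $|\alpha-T|<\omega$, and all other assignments have $|\alpha-T|>\omega$.

*Step 3: A signed count.* The *options* of a block are its assignments together with one dummy. We list each assignment of block $1$ twice. The dummy of block $i$ has $X_{i,\ell+1}=\Lambda^2$ and all other $X_{ij}=0$.

A choice of options with $j$ dummies has $\alpha=1+j/\Lambda+O(\Lambda^{-2})$, whereas $T=1+O(\Lambda^{-2})$. So every choice that contains a dummy has $|\alpha-T|>\omega$. Put $T'=1+\ell/\Lambda$. The choice of all dummies has $\alpha=T'$, and every other choice has $|\alpha-T'|>\omega$.

Form $d$ classes of vectors in $\mathbb R^d$:

* class $i\in[\ell]$ contains $-e_i+\eta\sum_{j>i}X_{ij}e_j$ for each option of block $i$;
* class $\ell+1$ contains $-e_{\ell+1}+ue_d$ for $u=\pm1$;
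* class $0$ contains $e_1+\dots+e_{\ell+1}+he_d$ for $h\in\{\pm T+\omega,\ \pm T'-\omega\}$.

Their projections along $e_d$ lie within $O(1/\Lambda)$ of the vertices of a fixed simplex with the origin in its interior. So the convex hull of any set of vectors that misses a class stays a constant distance from the axis $\mathbb Re_d$.

If we pick one vector $p_i$ from each class, the recursion for the positive numbers $\alpha_j$ gives
$$p_0+\sum_{j=1}^{\ell+1}\alpha_jp_j=(h+u\alpha)e_d .$$
Their convex hull thus meets the axis in a single point, whose sign is that of $h+u\alpha\ne0$. Summing these signs over $u$ and $h$ gives
$$2\cdot\mathbf 1\{|\alpha-T|<\omega\}-2\cdot\mathbf 1\{|\alpha-T'|<\omega\}.$$
Let $Z_+$ and $Z_-$ count the $d$-sets whose convex hulls meet the positive and the negative half-axis. Then
$$Z_+-Z_-=4\cdot\#\{\text{matching assignments}\}-2.\tag{7}$$

*Step 4: The data set.* Every crossing of the axis is at distance at least $2^{-O(N)}$ from the origin. Perturb the vectors slightly so that their directions are distinct, and normalize them to unit length. Neither operation changes $Z_\pm$. Add the two points $x^\pm=\pm\theta e_d$, with $\theta=2^{-O(N)}$ less than half the distance from the origin to any crossing.

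Round the unit vectors to a sufficiently fine grid and perturb them randomly on it, using $O(N)$ bits. All relevant margins are at least $2^{-O(N)}$, so the crossings stay on their sides of the segment $[x^-,x^+]$, and the perturbed unit vectors remain vertices of the convex hull. With high probability the data are in general position, and otherwise we redraw, or simply repeat the trial. There are $n=\Theta(2^{N/\ell})$ points, so the coordinates have $O(\log n)$ bits.

Each data point is a vertex of $\binom{n-1}d$ simplices, and a vertex of the convex hull lies in no others. A simplex with neither of $x^\pm$ as a vertex contains both or neither, because none of its facets meets the segment between them. A simplex with vertex set $F\cup\{x^-\}$, where $x^+\notin F$, contains $x^+$ exactly when $\operatorname{conv}F$ meets the positive half-axis. The symmetric statement holds for $x^-$. Therefore
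$$\sigma(x^+)-\sigma(x^-)=Z_+-Z_-,$$
and the deeper of $x^\pm$ is the unique in-sample median. By (7), it is $x^+$ exactly when the guess has a match. Two depth computations reveal the same information.

*Step 5: Running time.* The number of guesses and the time to construct them are
$$\ell^{O_k(m)}=2^{O_{k,c}(N\log\ell/\ell)}.$$
We repeat each test $O(N)$ times and take the majority. An $O(n^{(1-\gamma)d})$ algorithm for either problem would then decide $\Phi$ in time $2^{\beta N+o(N)}$, where
$$\beta=(1-\gamma)\frac{\ell+2}{\ell}+O_{k,c}\Big(\frac{\log\ell}{\ell}\Big).$$
For all sufficiently large $d$ we have $\beta<1-\gamma/2$, a contradiction. ∎

## References

P. Afshani, D. R. Sheehy, and Y. Stein. Approximating the simplicial depth. arXiv:1512.04856, 2015.

J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

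G. Aloupis, C. Cortés, F. Gómez, M. Soss, and G. Toussaint. Lower bounds for computing statistical depth. *Comput. Statist. Data Anal.*, 40, 2002.

G. Aloupis, S. Langerman, M. Soss, and G. Toussaint. Algorithms for bivariate medians and a Fermat–Torricelli problem for lines. *Comput. Geom.*, 26, 2003.

B. Aronov and S. Har-Peled. On approximating the depth and related problems. *SIAM J. Comput.*, 38, 2008.

T. Z. Baharav and T. L. Lai. Adaptive data depth via multi-armed bandits. arXiv:2211.03985, 2022.

W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 296, 1993.

I. Bárány. A generalization of Carathéodory's theorem. *Discrete Math.*, 40, 1982.

J. A. Buchmann and H. W. Lenstra. Approximating rings of integers of number fields. *J. Théor. Nombres Bordeaux*, 6, 1994.

C. Calabro, R. Impagliazzo, and R. Paturi. A duality between clause width and clause density for SAT. *CCC*, 2006.

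T. M. Chan. An optimal randomized algorithm for maximum Tukey depth. *SODA*, 2004.

B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.*, 9, 1993.

L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory Comput.*, 16, 2020.

J. Erickson. New lower bounds for convex hull problems in odd dimensions. *SIAM J. Comput.*, 28, 1999.

N. Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162, 2026.

J. Gil, W. Steiger, and A. Wigderson. Geometric medians. *Discrete Math.*, 108, 1992.

F. Hajir and C. Maire. Asymptotically good towers of global fields. *European Congress of Mathematics (Barcelona, 2000)*, 2001.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.*, 62, 2001.

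R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63, 2001.

R. Y. Liu. On a notion of data depth based on random simplices. *Ann. Statist.*, 18, 1990.

M. Matheny and J. M. Phillips. Approximate maximum halfspace discrepancy. arXiv:2106.13851, 2021.

D. Micciancio and P. Voulgaris. A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. *SIAM J. Comput.*, 42, 2013.

A. Pilz, E. Welzl, and M. Wettstein. From crossing-free graphs on wheel sets to embracing simplices and polytopes with few vertices. *Discrete Comput. Geom.*, 64, 2020.

P. J. Rousseeuw and I. Ruts. Algorithm AS 307: Bivariate location depth. *Appl. Statist.*, 45, 1996.

B. Saha, Y. Xu, and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.

L. G. Valiant. Completeness classes in algebra. *STOC*, 1979.

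V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 1971.

U. Wagner and E. Welzl. A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.*, 26, 2001.

J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 11, 1962.

R. Williams. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. *SODA*, 2018.
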